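\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\r{\mathbb R}
\def\P{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Trap-free polynomial equations of bounded degree for guiding vector field path following}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guiding vector field of a planar path is built from an implicit equation $\vp=0$. Its integral curves can be trapped at local minima of $|\vp|$ off the path, and these traps depend on the equation chosen. We prove that every nonsingular real algebraic plane curve of degree $d$, bounded or not, has a polynomial equation of degree at most $2500d^5$ with finitely many critical points and no traps. The bound does not depend on the shape of the curve. For this equation and any positive gain, almost every integral curve converges to the path. No such bound exists if the saddles are to be removed as well. For a Cassini oval with fixed foci and waist $2w$, the least degree of an equation with a single critical point has exact order $w^{-1/2}$ as $w\to0$.
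\end{abstract}

\section{Introduction}

Vector field methods steer a robot to a prescribed path by assigning a desired heading to each position \cite{LFP,Gon}. In the guiding vector field (GVF) algorithm of Kapitanyuk, Proskurnikov and Cao \cite{KPC}, the path is the zero set of a function $\vp$, and the heading is computed from $\vp$ and its gradient. Each integral curve approaches either the path or the critical set of $\vp$. The second outcome is exceptional if the critical points are finitely many and each passes a sign test on the Hessian. A nondegenerate local minimum of $|\vp|$ off the path fails this test and attracts an open set of positions.

One way around the difficulty is to add a virtual coordinate, which removes all singular points of the field \cite{Yao}; see \cite{Flat} for a recent use. This requires a parametrization of the path and a controller with an internal state. A static planar field cannot avoid singular points when the path is closed \cite{YaoTop}.

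Another way is to reshape the function. Navigation functions lose their spurious minima when an exponent is taken large enough \cite{KR}. Multiplication by a positive polynomial of high degree can make a defining polynomial concave, or a positive polynomial convex, under suitable hypotheses \cite{HN,KS}. In these constructions the exponent or the degree is tuned to the particular instance.

It is observed in \cite{KPC} that a path has many equations, and that one prefers a simple one. The examples treated there, the ellipse and the Cassini oval, are algebraic. This leads to a question that we have not found in the literature: \emph{how high a degree is needed for an algebraic path to have an equation that passes the Hessian test?} One might expect the answer to depend on the coefficients, since a trap can be arbitrarily close to becoming a new component of the curve. In one variable it does depend on them (Remark~\ref{rem:line}).

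We show that in the plane it does not. Every nonsingular curve of degree $d$ has a suitable equation of degree at most $2500d^5$ (Theorem~\ref{thm:main}). The construction digs one narrow valley that drains all traps and leads to the path. It leaves saddles, and we show that these cannot be removed at bounded degree, even for quartics. For the Cassini ovals we find the exact order of the degree required (Theorem~\ref{thm:cassini}). All convergence statements concern the integral curves of the field, that is, a robot whose heading is aligned with it.

Section~\ref{sec:setup} fixes the problem and the basic estimates. Section~\ref{sec:valley} locates the valley, and Section~\ref{sec:design} shapes its floor and proves the degree bound. Section~\ref{sec:cassini} treats the Cassini oval. Section~\ref{sec:disc} discusses the sources and the limits of the method.

\section{Problem Setup}\label{sec:setup}

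\subsection{The guiding vector field}

Write $r=(x,y)$. Let $\P=\{\vp=0\}$, let $\mathcal C_0=\{\nabla\vp=0\}$, and let $H$ be the Hessian of $\vp$. With tracking error $e=\vp$, gain $k_n>0$ and speed $u_r>0$, the ideal motion of the robot in \cite{KPC} is
\begin{equation}\label{eq:ideal}
\dot r=u_r\frac{v}{|v|},\quad v=(E-k_n\vp I)\nabla\vp,\quad
E=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}

\begin{defn}
A \emph{trap} of a $C^2$ function $\vp$ is a point where $\vp\ne0$, $\nabla\vp=0$ and $\vp H$ is positive semidefinite.
\end{defn}

We use the following form of \cite[Corollary~2]{KPC}.

\begin{lem}\label{lem:kpc}
Suppose that $\P\neq\emptyset$, that $\mathcal C_0$ is finite and disjoint from $\P$, and that $\liminf_{|r|\to\infty}|\nabla\vp|>0$. If $\vp$ has no traps, then for almost every $r(0)$ the solution of \eqref{eq:ideal} exists for all $t\ge0$ and $\dist(r(t),\P)\to0$. If $\vp H$ is negative definite on $\mathcal C_0$, this holds for every $r(0)\notin\mathcal C_0$.
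\end{lem}

The standing assumptions of \cite{KPC} are that $\mathcal C_0$ is separated from $\P$, that $|\nabla\vp|$ is bounded below away from $\mathcal C_0$, and that $|\vp|$ is bounded below away from $\P$. The first two are immediate here. The third follows by moving along the gradient: if $\vp\ne0$ and $|\nabla\vp|\ge c$ on a disc of radius $\varkappa$, then $|\vp|\ge c\varkappa$ at its centre.

\subsection{The equations of a path}

An \emph{equation} of $\P$ is a real polynomial whose zero set in $\r^2$ is $\P$ and whose gradient does not vanish on $\P$. A nonempty set with an equation $f$ of degree $d$ will be called a \emph{nonsingular curve of degree $d$}. It may be unbounded or disconnected. If $g$ is a polynomial that is positive on $\r^2$, then $fg$ is another equation of $\P$. Our task is to choose $g$ of bounded degree so that $fg$ has no traps.

Traps are invariant under smooth changes of coordinates. At a critical point off $\P$, the Hessian of $\log|\vp|$ equals $H/\vp$. Hence there is no trap at a point where $\log|\vp|$ has a nonzero gradient, a negative second derivative in some direction, or a negative Laplacian.

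\begin{lem}\label{lem:stable}
Let $\vp_j\to\vp$ in $C^2$ on a compact set $Q$. If $\vp$ has no traps in $Q$ and $\nabla\vp\ne0$ at its zeros in $Q$, then $\vp_j$ has no traps in $Q$ for large $j$.
\end{lem}
\begin{IEEEproof}
A limit point of traps would be a critical point of $\vp$ with $\vp H\ge0$. It could not be a zero of $\vp$, so it would be a trap.
\end{IEEEproof}

\subsection{Technical estimates}\label{sec:tech}

Replacing $f$ by its squarefree part gives an equation of $\P$ of no higher degree. A linear equation has no critical points. Until the end of Section~\ref{sec:design} we therefore assume that $f$ is squarefree and $d\ge2$. After a rotation and a scaling of $f$, the coefficient of $y^d$ is $1$. We put
\[
n=400d^4,\qquad N=nd,
\]
and write $c$ for positive constants that may change from line to line.

For $0\le\mu\le1$ let
\[
U_\mu=\log|f|+\log(f^2+\mu)=\Lambda(\log|f|).
\]
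With $\theta=f^2/(f^2+\mu)$ we have $\Lambda'=1+2\theta\in[1,3]$ and $\Lambda''=4\theta(1-\theta)\in[0,1]$. Moreover $\Lambda''-\Lambda'\le-3/4$, so
\begin{equation}\label{eq:lap}
\Delta U_\mu\le 3\frac{|\Delta f|}{|f|}-\frac34\frac{|\nabla f|^2}{f^2}.
\end{equation}
On any compact set, $\Delta U_\mu$ is thus bounded above and tends to $-\infty$ as $r$ approaches $\P$, uniformly in $\mu$. The same is true in any other smooth coordinates.

In the region $\mathcal K_\Gamma=\{|y|\ge\Gamma(1+|x|)\}$ with $\Gamma$ large, the term $y^d$ dominates $f$. There
\begin{equation}\label{eq:cone}
\begin{gathered}
|f|\ge\tfrac12|y|^d,\qquad yf_y/f\ge\tfrac32,\qquad |xf_x/f|\le\tfrac12,\\
|\nabla\log|f||\le c/|y|,\qquad \|\nabla^2\log|f|\|\le c/y^2,
\end{gathered}
\end{equation}
with $c$ depending only on $f$. The next lemma will control the rest of the plane at infinity.

\begin{lem}\label{lem:far}
There are $R,c>0$, depending only on $f$, with the following property. If $|x|\ge R$, $f(x,y)\ne0$, $1\le\Omega\le5$, $a\ge n$ and $|b|\le x^{-2}$, then
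\[
\Big|\Omega\frac{\nabla f}{f}+\Big(\frac ax,b\Big)\Big|\ge c\,\frac{|f|+|f_y|}{|xf|}.
\]
\end{lem}
\begin{IEEEproof}
As $x\to+\infty$, and likewise as $x\to-\infty$, write $f=\prod_i(y-\xi_i(x))$ with distinct complex Puiseux series $\xi_i=O(|x|)$. Their derivatives are bounded by some $c_0>0$. Let $\xi_i-\xi_j$ have order $|x|^{e_{ij}}$. Each $e_{ij}$ is at most $1$, and $\sum_{i\ne j}e_{ij}$ is the degree of the discriminant, which is nonnegative. Hence $|e_{ij}|\le d^2/2$, and for large $|x|$
\[
|x(\xi_i'-\xi_j')|\le d^2|\xi_i-\xi_j|.
\]
Let $\xi_1$ be a root nearest to $y$, so that $|y-\xi_i|\ge|\xi_i-\xi_1|/2$. Put $t=|xf_y/f|$. From
\[
\frac{f_x}{f}+\xi_1'\frac{f_y}{f}=-\sum_i\frac{\xi_i'-\xi_1'}{y-\xi_i}
\]
we obtain $|xf_x/f|\le c_0t+2d^3$.

If $t\le1/c_0$, the first component of the vector in the lemma has modulus at least $(n-10d^3-5)/|x|\ge1/|x|$. If $t>1/c_0$ and $|x|\ge2c_0$, the second has modulus at least $t/(2|x|)$. In both cases the norm is at least $c(1+t)/|x|$, which implies the claim.
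\end{IEEEproof}

\section{The Valley and Its Properties}\label{sec:valley}

In this section we remove the traps at the price of additional zeros, which will lie on one smooth connected curve. We work with $f^3$ and $f(f^2+\mu)$ because the factor $f^2+\mu$ is needed in Section~\ref{sec:design}.

\subsection{Draining into vertical lines}

We use the Bloch theorem with Ahlfors' constant \cite{Ahl}. It states that if $h$ is holomorphic in the disc of radius $\varrho$ about $z$, then its image contains discs of every radius less than $\frac{\sqrt3}{4}\varrho|h'(z)|$.

\begin{lem}\label{lem:lines}
There is a monic polynomial $p(x)$ of degree $n$, with simple real roots $x_1,\dots,x_n$, such that $f^3p^2$ has no traps. The lines $x=x_j$ meet $\P$ only transversally, and at least one of them meets it.
\end{lem}
\begin{IEEEproof}
Let $Z\subset\mathbb C$ consist of $0$ and the zeros of two discriminants with respect to $y$: that of $f$ and that of the squarefree part of $f_y$. Both are nonzero polynomials in $x$, of degrees at most $d(d-1)$ and $(d-1)(d-2)$. Hence $Z$ has at most $2d^2$ points.

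\emph{A bound along the curve $f_y=0$.} Let $(x_0,y_0)$ be a real point with $f_y=0$ and $\rho=\dist(x_0,Z)>0$. The leading coefficient of $f_y$ in $y$ is constant. So on the disc $|z-x_0|<\rho$ there is a holomorphic $\xi$, real for real $z$, with $\xi(x_0)=y_0$ and $f_y(z,\xi(z))=0$. The function $m(z)=f(z,\xi(z))$ has no zeros in this disc. We claim that
\begin{equation}\label{eq:bloch}
|(\log m)''(x_0)|\le32d^2/\rho^2 .
\end{equation}
This is trivial if $m$ is constant. Otherwise $m$ takes each value fewer than $d^2$ times, by B\'ezout's theorem applied to the irreducible component of $\{f_y=0\}$ containing the graph of $\xi$. The image of $\log m$ then contains no vertical segment of length $2\pi d^2$, and so no disc of radius greater than $\pi d^2$. Bloch's theorem with $\varrho=\rho/2$ gives $|(\log m)'|\le16d^2/\rho$ on the circle $|z-x_0|=\rho/2$. Cauchy's estimate now gives \eqref{eq:bloch}.

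\emph{The choice of roots.} By \eqref{eq:cone}, the real points where $f_y=0$ and $\dist(x,\re Z)\le1$ form a compact set. Let $b_0$ bound $\Delta U_0$ from above on this set, off $\P$. Choose $\ve\le1$ with $1/(2\ve^2)>b_0$. For each $z\in Z$ place $195d^2$ roots within distance $\ve$ of $\re z$. This uses at most $390d^4$ roots.

The curve $\P$ contains no vertical segment, so its projection to the $x$-axis contains an interval. Place the remaining roots in that interval. We take all roots distinct and outside $Z$, which gives the assertion about transversality.

\emph{Absence of traps.} Put $W=U_0+2\log|p|$ and recall that
\begin{equation}\label{eq:logp}
(\log|p|)''=-\textstyle\sum_j(x-x_j)^{-2}.
\end{equation}
At a critical point $(x_0,y_0)$ of $W$ we have $f_y=0$. If $\dist(x_0,\re Z)\le\ve$, some root lies within $2\ve$ of $x_0$. Then $\Delta W\le b_0-1/(2\ve^2)<0$.

Otherwise, the $195d^2$ roots attached to the point of $Z$ nearest to $x_0$ lie within $2\rho$ of $x_0$. By \eqref{eq:bloch} and \eqref{eq:logp},
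\[
\frac{d^2}{dx^2}W(x,\xi(x))\Big|_{x_0}\le\frac{96d^2}{\rho^2}-\frac{2\cdot195d^2}{4\rho^2}<0 .
\]
Since $\nabla W=0$ at the point, the left side is the Hessian form of $W$ on the vector $(1,\xi'(x_0))$. In neither case is the point a trap.
\end{IEEEproof}

\subsection{Joining the lines into one curve}

A line that misses $\P$ cannot lead the robot to the path. We therefore put
\[
q(x,y)=p(x)-\kappa y
\]
with small $\kappa>0$. The curve $q=0$ is the graph of $p/\kappa$. It runs close to each of the lines in turn and makes its turns far from the origin.

\begin{lem}\label{lem:curve}
There are $\kappa,\mu_0\in(0,1]$ such that $f(f^2+\mu)q^2$ has no traps for $0\le\mu\le\mu_0$. Moreover, the polynomial
\[
f_0(x)=f(x,p(x)/\kappa)
\]
has at least one real root, and all its real roots are simple.
\end{lem}
\begin{IEEEproof}
Let $W=U_\mu+2\log|q|$. We first exclude traps outside a compact set that does not depend on $\kappa,\mu\in[0,1]$.

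In $\mathcal K_\Gamma$ we have $y\,\partial_yU_\mu>0$ by \eqref{eq:cone}. A critical point of $W$ there must satisfy $\kappa y/q>0$, so that $\lambda=p/q>1$. Take $X\ge1$ bounding all $|x_j|$. Then
\begin{align*}
\partial_x^2\log|q|&=\lambda\frac{p''}{p}-\lambda^2\Big(\frac{p'}{p}\Big)^2\le\lambda(\log|p|)''\\
&\le-\frac1{X^2(1+|x|)^2}.
\end{align*}
On the other hand, $|\partial_x^2U_\mu|\le c\,\Gamma^{-2}(1+|x|)^{-2}$ by \eqref{eq:cone}. We fix $\Gamma$ so large that $W_{xx}<0$ at every such critical point.

Outside $\mathcal K_\Gamma$, as $|x|\to\infty$, we have $q/p\to1$ uniformly. Here
\[
\nabla W=\Lambda'\frac{\nabla f}{f}+\Big(\frac{2p'}{q},-\frac{2\kappa}{q}\Big),\qquad \frac{2xp'}{q}\to2n .
\]
By Lemma~\ref{lem:far}, $\nabla W\neq0$ for large $|x|$. All traps therefore lie in a fixed compact set. So do all common zeros of $f$ and $q$.

Suppose that traps $r_j$ exist for a sequence $(\kappa_j,\mu_j)\to0$. We may assume that $r_j\to r_*$. If $fp\ne0$ at $r_*$, then $r_*$ is a trap of $f^3p^2$, contrary to Lemma~\ref{lem:lines}. So $fp=0$ at $r_*$. The quantity
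\[
\Delta\log|q|=(qp''-p'^2-\kappa^2)/q^2
\]
is bounded along the sequence if $p\ne0$ at $r_*$. It tends to $-\infty$ if $p=0$ at $r_*$, because the roots of $p$ are simple. Together with \eqref{eq:lap} this gives $\Delta W(r_j)\to-\infty$, a contradiction. Thus there are no traps when $\kappa$ and $\mu$ are both small.

Finally, $q\to p$ in $C^1$ on compact sets as $\kappa\to0$. For small $\kappa$ the curve $q=0$ therefore meets $\P$, and does so only transversally. This is the assertion about $f_0$.
\end{IEEEproof}

From now on $\kappa$ and $\Gamma$ are fixed. The pair $(x,q)$ is a global coordinate system on $\r^2$. The polynomial $f_0$ has degree $N$ and a positive leading coefficient.

\section{The Design of a Trap-Free Equation}\label{sec:design}

It remains to raise the zeros on the curve $q=0$ to a floor that descends to $\P$. Replacing $q^2$ by $q^2$ plus a small constant would give a floor proportional to $|f_0|$, which has traps of its own. These come from the nonreal roots of $f_0$, and we cancel them by division. Division is available because the minimum in $s$ of $As^2-2Bs+C$, with $A>0$, is the rational expression $(AC-B^2)/A$.

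\subsection{The floor of the valley}

\begin{lem}\label{lem:floor}
There are $\mu\in(0,\mu_0]$ and real polynomials $B(x)$, $C(x)$ with $\deg B<2N$ and $5N\le\deg C\le6N$ that have the following properties. With $A_0=f_0^2+\mu$, the polynomial $h=A_0C-B^2$ is positive on $\r$, and the function $T=f_0h/A_0$ of one variable has no traps.
\end{lem}
\begin{IEEEproof}
Write $f_0=f_rf_c$, where $f_r$ is monic and carries the real roots, and $f_c>0$ on $\r$. For small $\mu>0$ factor $A_0=A_rA_c$, where $A_r$ is monic and carries the roots that tend to the real axis as $\mu\to0$. Both factors are real and positive on $\r$. The factor $A_c$ has the same degree and leading coefficient as $f_c^2$ and converges to it. Set
\[
h=A_rf_cF,\qquad F=1+(x/L)^{6N}.
\]
Then
\[
T=f_rFJ,\qquad J=f_c^2/A_c .
\]
The roots of $A_c$ converge to those of $f_c^2$, which are nonreal. Hence, as $\mu\to0$, we have $J\to1$ in $C^2$ on compact sets and $xJ'/J\to0$ uniformly on $\r$.

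Let $(-X,X)$ contain the roots of $f_r$; there is at least one. For $|x|\ge X$ we have $xf_r'/f_r\ge1/2$ and $xF'/F\ge0$. So $T'\ne0$ there when $\mu$ is small. On $[-X,X]$ the function $T$ tends to $f_r$ in $C^2$ as $\mu\to0$ and $L\to\infty$. The polynomial $f_r$ has simple roots, and $(\log|f_r|)''<0$. By Lemma~\ref{lem:stable}, $T$ has no traps for small $\mu$ and large $L$.

We fix such $\mu$ and $L$, with $\pm i\sqrt\mu$ not critical values of $f_0$. The $2N$ roots of $A_0$ are then simple and form nonreal conjugate pairs. At each root $\zeta$ choose a square root of $-h(\zeta)$, taking conjugate values at conjugate roots. Lagrange interpolation of these values gives a real polynomial $B$ with $\deg B<2N$ such that $A_0$ divides $B^2+h$. Let $C$ be the quotient. Since $7N\le\deg h\le8N$, we have $5N\le\deg C\le6N$.
\end{IEEEproof}

Note that $C>0$ on $\r$.

\subsection{The equation and the convergence of integral curves}

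We can now state the first main result.

\begin{thm}\label{thm:main}
Every nonsingular curve $\P\subset\r^2$ of degree $d$ has an equation $\vp$ of degree at most $2500d^5$ such that
\begin{enumerate}
\item $\vp$ has finitely many critical points, all nondegenerate;
\item $\vp$ has no traps;
\item $\liminf_{|r|\to\infty}|\nabla\vp|>0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We keep the normalization of Section~\ref{sec:tech} and the objects constructed above. Let $A=f^2+\mu$ and $0<\eta\le1$. Let $\ell(x,y)$ be an affine function with coefficients in $[-1,1]$. Define
\begin{equation}\label{eq:g}
\boxed{\ \vp=fg,\qquad g=Aq^2-2\eta Bq+\eta^2(C+\eta\ell).\ }
\end{equation}
Then $\deg\vp\le d+6N\le2500d^5$. We show that for small $\eta$, and every $\ell$, the polynomial $g$ is positive and $\vp$ satisfies 2) and 3). All estimates below are uniform in $\eta$ and $\ell$.

\emph{Step 1: outside a rectangle.} Put $S=Aq^2+\eta^2C$. We have $2\eta|q|\le S/\sqrt{\mu C}$ and $\kappa|y|\le|p|+|q|$. Also, $\deg C$ exceeds both $2\deg B$ and $2n$. As $|x|\to\infty$ it follows, uniformly in $y$, that
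\begin{equation}\label{eq:S}
\begin{gathered}
S\ge c\eta^2(|r|^2+|x|^{5N}),\\
\eta(|B|+|xB'|)|q|+\eta^3(1+|r|)=o(S).
\end{gathered}
\end{equation}
In particular $g=(1+o(1))S>0$.

Consider first large $|x|$ outside $\mathcal K_\Gamma$, where $q/p\to1$. If $f\ne0$, then
\[
\nabla\log|\vp|=\Omega\nabla f/f+(a/x,b),
\]
where, by \eqref{eq:S},
\begin{align*}
\Omega&=1+2f^2q^2/g,\\
a&=\big(2Aq\,xp'+\eta^2xC'+o(S)\big)/g,\\
b&=\big(-2\kappa Aq+2\kappa\eta B+\eta^3\ell_y\big)/g .
\end{align*}
Here $xp'/q\to n$ and $xC'/C\to\deg C>2n$. Thus $1\le\Omega\le5$, $a\ge n$ and $b=O(|x|^{-n})$. Lemma~\ref{lem:far} gives
\[
|\nabla\vp|\ge c\,g\,(|f|+|f_y|)/|x| ,
\]
and by continuity this also holds where $f=0$. The resultant of $f$ and $f_y$ is a nonzero polynomial in $x$. It is a combination of $f$ and $f_y$ with polynomial coefficients of degree at most $2d^2$. Hence $|f|+|f_y|\ge c|x|^{-2d^2}$ in this region, and \eqref{eq:S} yields $|\nabla\vp|\ge c\eta^2$.

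Next consider large $|x|$ inside $\mathcal K_\Gamma$. Differentiate along
\[
V=x\,\partial_x+\theta y\,\partial_y,\qquad \theta=xp'/p\in[1,2n].
\]
We have $Vq=\theta q$ and $VC\ge0$, and \eqref{eq:cone} gives $Vf/f\ge1$. So $VS\ge0$, while $V(g-S)=o(S)$ by \eqref{eq:S}. Therefore $V\log|\vp|\ge1/2$, and again $|\nabla\vp|\ge|\vp|/(4n|r|)\ge c\eta^2$.

Fix $R_1$ so that these conclusions hold for $|x|\ge R_1$. For $|x|\le R_1$, the polynomials $g$ and $\vp$ have bounded coefficients in $y$, with leading terms $\kappa^2y^{2d+2}$ and $\kappa^2y^{3d+2}$. So $g>0$ and $|\vp_y|\ge1$ when $|y|$ is large.

We have proved that $g>0$ and $|\nabla\vp|\ge c\eta^2$ outside a rectangle
\[
Q=\{|x|\le R_1,\ |q|\le R_2\}
\]
independent of $\eta$ and $\ell$. In Steps 2--4 we work in $Q$, in the coordinates $(x,q)$.

\emph{Step 2: the walls of the valley.} Write $g=Aq^2(1+\Theta)$ with
\[
\Theta=-\frac{2B}{A}\,\frac\eta q+\frac{C+\eta\ell}{A}\,\frac{\eta^2}{q^2}.
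\]
For $\sigma\ge1$ and $\sigma\eta\le|q|\le1$,
\[
|\Theta|+|q||\nabla\Theta|+q^2\|\nabla^2\Theta\|\le c/\sigma ,
\]
with $c$ independent of $\sigma$. Fix $\sigma$ so large that $|\Theta|\le1/2$ and $\Delta\log(1+\Theta)\le q^{-2}$ in this range. By \eqref{eq:lap}, $\Delta U_\mu\le b_1$ on $Q\setminus\P$ for some $b_1$. Choose $q_0\le1$ with $q_0^{-2}>b_1$. For $\sigma\eta\le|q|\le q_0$ we then have $g>0$ and, off $\P$,
\[
\Delta\log|\vp|\le b_1-2q^{-2}+q^{-2}<0 .
\]
There are no traps in this range.

\emph{Step 3: away from the valley.} On the part of $Q$ where $|q|\ge q_0$, as $\eta\to0$, we have $g\to Aq^2>0$ and $\vp\to fAq^2$ in $C^2$. The limit has a nonzero gradient at its zeros in this set. It has no traps by Lemma~\ref{lem:curve}. Lemma~\ref{lem:stable} excludes traps of $\vp$ for small $\eta$.

\emph{Step 4: the bottom of the valley.} For $|q|\le\sigma\eta$ use the coordinates $(x,s)$ with $s=q/\eta$. On the fixed rectangle $|x|\le R_1$, $|s|\le\sigma$ we have, in $C^2$ as $\eta\to0$,
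\begin{align*}
\eta^{-2}g&\to A_0s^2-2Bs+C=A_0\tilde s^2+h/A_0>0,\\
\eta^{-2}\vp&\to \Phi=f_0A_0\tilde s^2+T(x),
\end{align*}
where $\tilde s=s-B/A_0$. The zeros of $\Phi$ are those of $f_0$, and $\nabla\Phi\ne0$ there because the real roots of $f_0$ are simple. At a critical point we therefore have $\tilde s=0$ and $T'=0$. By Lemma~\ref{lem:floor}, $TT''<0$ at that point, so it is not a trap. Lemma~\ref{lem:stable} again excludes traps of $\vp$ for small $\eta$.

\emph{Step 5: nondegeneracy.} Fix a small $\eta$. Then $g>0$ on $\r^2$, so $\vp$ is an equation of $\P$, and 2) and 3) hold for every $\ell$. The gradient of $\vp$ depends on $\ell$ through the term $\eta^3(f\nabla\ell+\ell\nabla f)$. At each point off $\P$, this is a surjective linear function of $\ell$. By the parametric form of Sard's theorem, all critical points are nondegenerate for almost every $\ell$. They lie in $Q$, so they are finitely many.
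\end{IEEEproof}

Lemma~\ref{lem:kpc} now applies.

\begin{cor}
For the equation of Theorem~\ref{thm:main} and any $k_n,u_r>0$, the ideal motion \eqref{eq:ideal} converges to $\P$ from almost every initial position.
\end{cor}

\begin{remark}\label{rem:line}
The analogue of Theorem~\ref{thm:main} fails on the real line. Suppose that $P=(x^2+\ve^2)(x^2-1)g$ has no traps, with $g>0$. Then $|P|$ is unimodal on $[-1,1]$. On one of the intervals $[-1,0]$ and $[0,1]$ it is therefore largest at $0$. Normalize $P(0)=-1$. If the degree stayed bounded as $\ve\to0$, so would the coefficients, and this contradicts $P(i\ve)=0$.
\end{remark}

\section{The Cassini Oval}\label{sec:cassini}

The integral curves that end in saddles still miss the path. For an oval one may try to remove the saddles too, keeping only the unavoidable extremum inside. We study this for the Cassini ovals used in \cite{KPC}. With foci $(\pm1,0)$ they are given by
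\[
f_w=(x^2+y^2)^2-2(x^2-y^2)-2w^2-w^4,\qquad w>0 .
\]
The waist of the oval is the segment $x=0$, $|y|\le w$. With $a=\sqrt{2+w^2}$,
\begin{equation}\label{eq:cas}
\begin{aligned}
f_w(x,0)&=(x^2+w^2)(x^2-a^2),\\
\partial_yf_w&=4y(x^2+y^2+1).
\end{aligned}
\end{equation}
The polynomial $f_w$ has minima at the foci and a saddle at the origin. Let $D(w)$ be the least degree of an equation of this oval with exactly one critical point.

\subsection{A monotone polynomial}

\begin{lem}\label{lem:mono}
For all small $w>0$ there is a real polynomial $F$ of degree $O(w^{-1/2})$ with $F'>0$ on $\r$ and $F(iw)=F(-a)$.
\end{lem}
\begin{IEEEproof}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and consider the rescaled Fej\'er kernel
\[
S_k(z)=\frac{T_k(1+z/k^2)-1}{z}.
\]
On $[-2k^2,0]$ we have $0\le S_k\le\min(1,2/|z|)$. As $k\to\infty$, the polynomials $S_k$ converge locally uniformly on $\mathbb C$ to $S_\infty(z)=(\cosh\sqrt{2z}-1)/z$. For $s\in[-2k^2,-k^2/2]$ put
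\[
F_{k,s}(z)=\int_s^z\big(S_k(t)^2+k^{-3}\big)\,dt .
\]
By dominated convergence, $F_{k,s}$ tends to $F_\infty(z)=\int_{-\infty}^zS_\infty^2\,dt$, locally uniformly in $z$ and uniformly in $s$.

The function $F_\infty$ is entire, nonconstant and of order at most $1/2$. By Hadamard's theorem it has a zero. Since it is real and positive on $\r$, it has a zero $z_0$ with $\beta=\im z_0>0$. Take a disc about $z_0$, of radius at most $\beta/10$, with no zeros of $F_\infty$ on its boundary. By Rouch\'e's theorem, for large $k$ every $F_{k,s}$ has a zero in this disc and none on its boundary.

Only the constant term of $F_{k,s}$ depends on $s$. Its roots can thus be chosen continuously in the real parameter $s$ \cite[Ch.~II, Thm.~5.2]{Kato}, and one such branch $\zeta(s)$ stays in the disc. For large $k$, the ratio
\[
\frac{\im\zeta(s)}{\re\zeta(s)-s}
\]
is less than $0.6\beta/k^2$ at $s=-2k^2$ and greater than $1.7\beta/k^2$ at $s=-k^2/2$. Take $k=\lceil\sqrt{\beta a/w}\,\rceil$. For small $w$ the ratio then equals $w/a$ at some $s$.

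For this $s$, the increasing affine map $x\mapsto\re\zeta+x(\re\zeta-s)/a$ sends $-a$ to $s$ and $iw$ to $\zeta$. Its composition with $F_{k,s}$ is the required polynomial, of degree $2k-1$.
\end{IEEEproof}

\subsection{The degree needed for a single critical point}

\begin{thm}\label{thm:cassini}
For $0<w\le1/2$ one has $D(w)\ge(8w)^{-1/2}$. There is an absolute constant $C_0$ such that $D(w)\le C_0w^{-1/2}$ for all sufficiently small $w$. The upper bound is achieved by an equation whose ideal motion \eqref{eq:ideal} converges to the oval from every point other than the critical one.
\end{thm}
\begin{IEEEproof}
\emph{Lower bound.} Let $\vp$ be an equation of degree $D$ with one critical point. By the symmetry of the oval we may assume that there is none in $x<0$. The interior of the oval is connected, so after a change of sign $\vp>0$ there. The maximum $M>0$ of $\vp$ over the left half $\{f_w\le0,\ x\le0\}$ is then attained on the waist.

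For $|x|\le1$ we have
\begin{align*}
f_w(x,w)&=x^2(x^2+2w^2-2)\le0,\\
f_w(x,x/4)&\le(\tfrac{17}{16})^2x^4-\tfrac{15}8x^2\le0 .
\end{align*}
Since $f_w$ increases with $|y|$, the left half contains the set
\[
-1\le x\le0,\qquad |y|\le\max(w,|x|/4).
\]
For $0\le y\le w$ it thus contains the segments $(-t,y)$ and $(-t,y-t/4)$, $0\le t\le1$.

By Markov's inequality \cite{BE}, a polynomial of degree at most $D$ that maps $[0,1]$ into $[0,M]$ has derivative at most $D^2M$ in modulus there. Apply this on both segments at $t=0$ and subtract. The result is $|\vp_y(0,y)|\le8D^2M$. The same bound holds for $-w\le y\le0$ by reflection. Since $\vp(0,\pm w)=0$, we obtain $M\le8D^2Mw$.

\emph{Upper bound.} With $F$ from Lemma~\ref{lem:mono}, put
\[
P=(F-F(-a))(F-F(a)).
\]
This polynomial vanishes at $\pm iw$. Its only real roots are $\pm a$, and they are simple. By \eqref{eq:cas}, $P=f_w(x,0)G(x)$ with a polynomial $G>0$ on $\r$. Take $\vp=f_wG$, which has degree $2\deg F$.

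By \eqref{eq:cas}, all critical points of $\vp$ lie on the $x$-axis, where $\vp=P$. The derivative
\[
P'=F'\,\big(2F-F(a)-F(-a)\big)
\]
has exactly one real root. It lies in $(-a,a)$, and $P''>0$ there. At this point $\vp<0$ and $H=\operatorname{diag}(P'',4(x^2+1)G)$, so $\vp H$ is negative definite.

Finally, $|\vp_y|\ge4\min G$ for $|y|\ge1$. For $|y|\le1$ we have $|\vp_x|\to\infty$ as $|x|\to\infty$. Lemma~\ref{lem:kpc} completes the proof.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

\subsection{The construction vs. earlier work}

Reshaping a polynomial by a positive multiplier is the device of \cite{HN,KS}, and the Hessian test is that of \cite{KPC}. The new point in Theorem~\ref{thm:main} is that the degree is independent of the instance. All dependence on the shape of the path is moved into the coefficients.

Two ingredients are borrowed. The first is that a polynomial in two variables can have a rational floor, as in the familiar identity
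\[
\min_s\big((sx-1)^2+s^2\big)=1/(1+x^2);
\]
see \cite{Dur} for related examples. The second is the use of bounded valency to estimate derivatives of algebraic functions, as in \cite{RY}. The lower bound in Theorem~\ref{thm:cassini} is an application of Markov's inequality, and the upper bound uses a classical kernel of approximation theory.

\subsection{The cost of a bounded degree}

The equation \eqref{eq:g} has a very narrow valley, and we do not propose it for direct implementation. Some ill-conditioning is unavoidable at any degree. Consider the oval
\[
f=(x^2+y^2)(x^2+2y^2-1)-\ve^2=0,
\]
for which the origin is a trap. Suppose that $\vp=fg$, with $g>0$, has no traps. The component of $\{|\vp|\le|\vp(0)|\}$ containing the origin must reach the oval, since otherwise it would contain a positive local minimum of $|\vp|$. So it crosses the circle $|r|=1/2$, where $|f|\ge1/8$. At the crossing, $g\le8\ve^2g(0)$.

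The growth in Theorem~\ref{thm:cassini} is specific to polynomials. By \eqref{eq:cas}, the rational function $f_w/(x^2+w^2)$ defines the Cassini oval and has a single critical point for every $w>0$.

\subsection{Further extensions}

We have not tried to optimize the exponent $5$ in Theorem~\ref{thm:main}, and we do not know whether a bound linear in $d$ holds. Our proof is planar, and the corresponding question for pairs of equations defining a space curve is left open. The transient of a unicycle whose heading is not yet aligned with the field is also outside the scope of our results.

\section{Conclusions}

Every nonsingular algebraic plane path has an equation, of degree polynomial in the degree of the path, for which almost all integral curves of the GVF converge to the path. Traps can thus be removed at a cost in degree that does not depend on the shape. Saddles cannot: leaving a Cassini oval with one critical point requires a degree of order $w^{-1/2}$ as its waist closes, and this order is attained.

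\end{document}
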